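\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amsfonts}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\title{A Short Proof of the Lower Bound for Well Conditioned Computation of Symmetric $\eps$-Copies of the Fourier Transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $F$ be a real symmetric orthogonal $n$-by-$n$ matrix of entropy $\Omega(n\log n)$, such as the Walsh-Hadamard matrix. Ailon and Yehuda showed that, for small $\eps$, computing $\Id+\eps F$ in place by planar rotations and scalings takes $\Omega(n\log n/\log\eps^{-1})$ steps, provided that all intermediate matrices have condition number $1+O(\eps)$. We give a one-page, self-contained proof. Under the same assumptions it yields the stronger bound $\Omega(n\log n)$, uniformly for $0<\eps\le 1/2$, which is tight for the Walsh-Hadamard matrix. The idea is to measure the quasi-entropy of the off-diagonal part of the Gram matrix $MM^T$ of each intermediate matrix $M$. The bound extends to almost symmetric orthogonal matrices with entries $O(n^{-1/2})$, including the real form of the DFT. The argument gives nothing in the skew-symmetric case.
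\end{abstract}

\section{Introduction}

The discrete Fourier transform (DFT) and the Walsh-Hadamard transform of order $n$ can both be computed in $O(n\log n)$ operations \cite{CT,FA}. Whether this is optimal depends on the model. With exact complex arithmetic and unrestricted coefficients, a recent preprint computes the DFT in $o(n\log n)$ operations \cite{OpenAI}. With bounded coefficients, Morgenstern's determinant argument \cite{Mor} gives an $\Omega(n\log n)$ lower bound, but only for the unnormalized transform.

For the normalized transform, Ailon proved an $\Omega(n\log n)$ bound for in-place computation by rotations, using entropy as a potential function \cite{A13}. He then extended the potential to a \emph{quasi-entropy}, which applies to well conditioned computation \cite{A15,A16}. Ailon and Yehuda \cite{AY} asked how much of the cost remains when the transform $F$ appears only as a small perturbation $\Id+\eps F$ of the identity. Their main theorem is the subject of this paper.

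\subsection{Computational Model and Matrix Entropy}

We use the model of \cite{AY}. An algorithm with $m$ steps is a sequence of real $n$-by-$n$ matrices $\Id=M^{(0)},M^{(1)},\dots,M^{(m)}$, and it computes $M^{(m)}$. Each matrix is the previous one multiplied on the left by a gate of one of two types:
\begin{enumerate}
\item[(1)] A \emph{rotation}, which rotates two coordinates by some angle and fixes the others.
\item[(2)] A \emph{constant gate}, which multiplies one coordinate by a nonzero real number.
\end{enumerate}
The algorithm is \emph{$\kappa$-well conditioned} if every $M^{(t)}$ has condition number (largest singular value divided by smallest) at most $\kappa$.

We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Logarithms are to base $2$. For real $x$ let
$$h(x)=-x\log|x|\ ,\qquad h(0)=0\ .$$
The function $h$ is odd, and $0\le h\le 1$ on $[0,1]$. The \emph{entropy} of an orthogonal matrix $F$ is
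$$\Phi(F)=\sum_{i,j}h(F_{i,j}^2)\ ,$$
and $F$ has \emph{high entropy} if $\Phi(F)=\Omega(n\log n)$. The Walsh-Hadamard matrix has entries $\pm n^{-1/2}$, so its entropy is $n\log n$.

\subsection{Our Contribution}

The main theorem of Ailon and Yehuda \cite[Theorem 1.4]{AY} concerns a symmetric orthogonal $F$ of high entropy and a small $\eps$. It states that a $(1+O(\eps))$-well conditioned algorithm needs $\Omega(n\log n/\log\eps^{-1})$ steps to compute $\Id+\eps F$. We prove the following.

\begin{thm}\label{thm:main}
Let $F$ be a symmetric orthogonal $n$-by-$n$ matrix, let $0<\eps\le 1/2$ and let $K\ge 2$. Every $(1+K\eps)$-well conditioned algorithm computing $\Id+\eps F$ uses at least
$$\frac{\Phi(F)-n}{12K^2}$$
rotations. In particular, if $F$ has high entropy and $K=O(1)$, it takes $\Omega(n\log n)$ steps.
\end{thm}

Assuming $K\ge2$ costs nothing, because increasing $K$ only admits more algorithms. So Theorem~\ref{thm:main} contains the theorem of \cite{AY}, and removes its factor $\log\eps^{-1}$. It also lets $\eps$ tend to zero with $n$ at any rate, whereas the proof in \cite{AY} assumes $1/\eps=n^{o(1)}$. For the Walsh-Hadamard matrix and any fixed $K\ge4$, the order $n\log n$ is optimal (Appendix~\ref{sec:upper}).

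Ailon and Yehuda also remark, without proof, that their theorem extends to \emph{almost symmetric} $F$, meaning that $\|(F+F^T)/2\|_F^2=\Omega(n)$. Their setting is that of Fourier matrices or, more generally, ``$C$-dense'' orthogonal matrices. That term is not defined in \cite{AY}, and for this extension we take it to mean that $|F_{i,j}|\le C/\sqrt n$.

\begin{thm}\label{thm:almost}
Let $F$ be an orthogonal $n$-by-$n$ matrix with $|F_{i,j}|\le C/\sqrt n$ for all $i,j$, and let $G=(F+F^T)/2$. For $0<\eps\le1/2$ and $K\ge2$, every $(1+K\eps)$-well conditioned algorithm computing $\Id+\eps F$ uses at least
$$\frac{\|G\|_F^2\log n}{36K^2}-\frac{(C^2+2)n}{12}$$
rotations. This is $\Omega(n\log n)$ if $F$ is almost symmetric and $C,K=O(1)$.
\end{thm}

\subsection{Why the Proof is Shorter}

The potential in \cite{AY} uses two $n$-by-$2n$ preconditioners built from $F$. Each intermediate matrix is split into an orthogonal part and an error, so that the leading terms cancel. The remaining terms are bounded through a dyadic partition of the columns. A separate perturbation argument, with a second partition of the columns, then estimates the final potential.

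We follow the Gram matrix $S=MM^T$ instead. If $M$ has condition number $1+O(\eps)$ then, up to scale, $S$ is within $O(\eps)$ of $\Id$. The leading term therefore sits on the diagonal, and we simply leave the diagonal out. The potential does not involve $F$, one Cauchy-Schwarz inequality controls each step, and the final weights are exactly proportional to $F_{i,j}^2$. Preconditioners, the splitting and both partitions are no longer needed.

The ingredients have a history. Bounding a change in entropy by the mass that a rotation redistributes is due to Ailon \cite{A13}. So is pairing a matrix with its inverse to neutralize constant gates \cite{A16}: up to sign and normalization, our potential is his quasi-entropy of $S$ with the diagonal omitted. The plan of exploiting the condition number $1+O(\eps)$ to make each step small is that of \cite{AY}. The entrywise product of $S$ and $S^{-1}$ is a classical object \cite{Fie,Bri}. Lemma~\ref{lem:merge} is a known inequality, which underlies the constructions of Ribe \cite{Ribe} and of Kalton and Peck \cite{KP}. Our contribution is to apply these tools to the Gram matrix. The proofs below rely on no cited result.

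\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{lem}\label{lem:merge}
For all real $x,y$ we have $|h(x)+h(y)-h(x+y)|\le|x|+|y|$.
\end{lem}
\begin{proof}
Let $g(x,y)=h(x)+h(y)-h(x+y)$. The case $xy=0$ is trivial. If $x,y>0$, then $g(x,y)$ is $x+y$ times the binary entropy of $x/(x+y)$, so it lies in $[0,x+y]$. Since $g$ is odd and symmetric, it remains to treat $x\ge-y>0$. In that case $g(x,y)=-g(x+y,-y)$, which has absolute value at most $x$ by the previous cases.
\end{proof}

Put $\kappa=1+K\eps$. For a nonsingular matrix $M$, let $S=MM^T$ and define
$$w_{i,j}=-\frac{S_{i,j}\,(S^{-1})_{i,j}}{(2K\eps)^2}\quad(i\ne j)\ ,\qquad\qquad \Psi(M)=\sum_{i<j}h(w_{i,j})\ .$$
The weights satisfy $w_{i,j}=w_{j,i}$, and $\Psi(\Id)=0$.

\paragraph{Constant gates do not change $\Psi$.}
Replacing $M$ by $DM$, for a nonsingular diagonal $D$, multiplies $S_{i,j}$ by $D_{i,i}D_{j,j}$ and divides $(S^{-1})_{i,j}$ by the same number. So no weight changes.

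\paragraph{A rotation changes $\Psi$ by at most $6$.}
We first show that if $M$ has condition number at most $\kappa$, then
\begin{equation}\label{eq:row}
\sum_{j:\,j\ne i}|w_{i,j}|\le1\qquad\text{for every } i\ .
\end{equation}
Rescaling $M$ does not affect the weights, so we may assume that the eigenvalues of $S$ lie in $[1,\kappa^2]$. Cauchy-Schwarz, applied to the $i$'th rows of $S-\Id$ and $S^{-1}-\Id$, gives
$$\sum_{j:\,j\ne i}|S_{i,j}(S^{-1})_{i,j}|\le\|S-\Id\|\cdot\|S^{-1}-\Id\|\le(\kappa^2-1)(1-\kappa^{-2})=(\kappa-\kappa^{-1})^2\ .$$
Since $\kappa-\kappa^{-1}\le2(\kappa-1)=2K\eps$, this proves (\ref{eq:row}).

Now let $R$ be a rotation, say of coordinates $1$ and $2$. Passing from $M$ to $RM$ replaces $S$ and $S^{-1}$ by $RSR^T$ and $RS^{-1}R^T$. For $j>2$, the $j$'th column of each is just multiplied by $R$. Hence $w_{i,j}$ is unchanged for $i,j>2$. The sum $w_{1,j}+w_{2,j}$ is also unchanged for $j>2$, being a fixed multiple of the inner product of two planar vectors that are rotated together. Therefore
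$$\Psi_0(M)=\sum_{2<i<j}h(w_{i,j})+\sum_{j>2}h(w_{1,j}+w_{2,j})$$
satisfies $\Psi_0(RM)=\Psi_0(M)$. By Lemma~\ref{lem:merge} and (\ref{eq:row}),
$$|\Psi(M)-\Psi_0(M)|\le|h(w_{1,2})|+\sum_{j>2}\big(|w_{1,j}|+|w_{2,j}|\big)\le3\ .$$
The same holds for $RM$, which has the same condition number. Thus $|\Psi(RM)-\Psi(M)|\le6$. Summing over the steps, we see that
\begin{equation}\label{eq:count}
\text{a $\kappa$-well conditioned algorithm computing $M$ uses at least $\Psi(M)/6$ rotations.}
\end{equation}

\paragraph{The final potential.}
Let $M=\Id+\eps F$. Since $F^T=F$ and $F^2=\Id$,
$$S=(1+\eps^2)\Id+2\eps F\ ,\qquad S^{-1}=\frac{(1+\eps^2)\Id-2\eps F}{(1-\eps^2)^2}\ .$$
Hence $w_{i,j}=\alpha F_{i,j}^2$, where $\alpha=K^{-2}(1-\eps^2)^{-2}\in[K^{-2},1]$. For $p\in[0,1]$ we have $h(\alpha p)=\alpha h(p)+p\,h(\alpha)\ge K^{-2}h(p)$. Each diagonal entry contributes at most $1$ to $\Phi(F)$, so
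$$\Psi(\Id+\eps F)\ge\frac1{2K^2}\sum_{i\ne j}h(F_{i,j}^2)\ge\frac{\Phi(F)-n}{2K^2}\ .$$
Together with (\ref{eq:count}), this proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:almost}}

The bound (\ref{eq:count}) holds for every target matrix, so only the final potential has to be recomputed. For $M=\Id+\eps F$ we now have $S=(1+\eps^2)\Id+2\eps G$. Since $\|G\|\le1$, the eigenvalues of $S$ lie in $[1/4,9/4]$. Multiplying by $S^{-1}$ gives $(1+\eps^2)S^{-1}=\Id-2\eps GS^{-1}$, and therefore
$$w_{i,j}=G_{i,j}B_{i,j}\quad(i\ne j)\ ,\qquad\text{where}\quad B=\frac{GS^{-1}}{K^2(1+\eps^2)}\ .$$
Use the same formula to define $w_{i,i}$. As $\|B\|\le4/K^2\le1$, we have $|w_{i,i}|\le1$, and
$$\sum_{i,j}w_{i,j}=\frac{\tr(GS^{-1}G)}{K^2(1+\eps^2)}\ge\frac{\|G\|_F^2}{3K^2}\ ,\qquad\qquad\sum_{i,j}w_{i,j}^2\le\frac{C^2}{n}\|B\|_F^2\le C^2\ .$$
For every real $y$ we have $|h(y)|\le1+y^2$. Hence
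$$h(x)=x\log n+\frac{h(nx)}n\ge x\log n-\frac1n-nx^2\ .$$
Summing over all $x=w_{i,j}$, and removing the $n$ diagonal terms, gives
$$2\Psi(M)\ge\frac{\|G\|_F^2\log n}{3K^2}-(C^2+2)n\ .$$
The theorem follows from (\ref{eq:count}). \qed

\medskip
For example, write the normalized DFT of order $N=n/2$ as $X+\iota Y$, where $\iota=\sqrt{-1}$ and $X,Y$ are real and symmetric. Its real form $F=\left(\begin{smallmatrix}X&-Y\\Y&X\end{smallmatrix}\right)$ satisfies the hypothesis with $C=\sqrt2$. Here $G=X\oplus X$, so
$$\|G\|_F^2=\frac2N\sum_{j,k=0}^{N-1}\cos^2\frac{2\pi jk}N=N+\frac1N\sum_{j,k=0}^{N-1}\cos\frac{4\pi jk}N\ge\frac n2\ ,$$
because each sum over $k$ in the last expression is $0$ or $N$. The $\Omega(n\log n)$ bound thus holds for the DFT as well.

\section{The Skew-Symmetric Case: What Remains Open}

If $J$ is orthogonal and skew-symmetric, the Gram matrix of $\Id+\eps J$ is $(1+\eps^2)\Id$. Our potential is then zero and gives no bound. It also vanishes for $F=\Id\oplus J$, which can be almost symmetric and of high entropy. This is why Theorem~\ref{thm:almost} assumes small entries and not merely high entropy.

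Ailon and Yehuda conjecture a bound of $\Omega(n\log n/\log\eps^{-1})$ with no symmetry assumption, and prove $\Omega(\eps n\log n)$ \cite[Conjecture 1.5 and Claim 1.3]{AY}. There is recent progress for $J=\left(\begin{smallmatrix}0&H\\-H&0\end{smallmatrix}\right)$, where $H$ is the Walsh-Hadamard matrix of order $n/2$. A spectral argument in \cite{A26} shows that, for $0<\eps\le 1$, computing $(\Id+\eps J)/\sqrt{1+\eps^2}$ by rotations alone takes $\Omega(\sqrt\eps\,n\log n)$ steps. To our knowledge the conjecture itself is still open.

\appendix

\section{A Matching Algorithm for the Walsh-Hadamard Matrix}\label{sec:upper}

Let $n=2^k$. The Walsh-Hadamard matrix is $F=H_2^{\otimes k}$, where $H_2=2^{-1/2}\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$. Write $H_2=Q\diag(1,-1)Q^T$ with $Q$ a $2$-by-$2$ rotation. Then
$$\Id+\eps F=U(\Id+\eps D)U^T\ ,\qquad U=Q^{\otimes k}\ ,\quad D=\diag(1,-1)^{\otimes k}\ .$$
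Applying one tensor factor at a time expresses each of $U$ and $U^T$ as a product of $kn/2$ rotations. The middle factor takes $n$ constant gates, for a total of $n\log n+n$ steps. Every intermediate matrix has its singular values in $[1-\eps,1+\eps]$, so for $\eps\le1/2$ the algorithm is $(1+4\eps)$-well conditioned.

\end{document}
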